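# Competition Before Collusion: Gap-Based Learning in Thick Uniform-Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulated learners drive the revenue of uniform-price auctions to zero, and Galgana, Golrezaei, and Teng attribute this to the exploration performed by gap-based algorithms. Their theorem excludes certain limits, but it does not say where the dynamics go or how long they take. We study both questions in thick markets. These have a sufficiently large number $N$ of bidders, bounded demands, a fixed price grid, no overbidding, and excess demand of order $N$ at the competitive price. Bidders start from bounded priors and receive full-information feedback.

Under every tie-breaking order, gap-based learners with common constants reach the competitive price in a time independent of $N$ and stay there for exponentially long. What follows depends on the tie-breaking rule. Under fixed priority, if every bidder can guarantee an item and no value lies just above the competitive price, constant-step Hedge converges to zero revenue on a time scale $e^{\Theta(N)}$. For decreasing steps, we compute the time of each price drop up to polynomial factors, within an explicit exponential window. If enough items are instead rationed by lottery, Hedge and the other standard gap-based algorithms converge to the competitive price permanently. The same learners in the same market can therefore yield either zero or maximal long-run revenue, depending only on how ties are broken.

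*Key words:* gap-based learning; uniform-price auctions; algorithmic collusion; equilibrium selection; large markets

## 1. Introduction

Uniform-price auctions (UPAs) repeatedly sell emissions permits, government debt, and electricity. A bidder's losing bids can set the price of the items it wins, so it has a reason to lower them. This incentive supports equilibria with very low revenue [2, 4, 23], alongside equilibria at the competitive price. A seller who faces learning algorithms needs to know which outcome they will select.

Galgana, Golrezaei, and Teng [12] approach this problem through gap-based algorithms (GBAs). These algorithms discard bids that have performed much worse than the best bid and keep trying bids that have performed almost as well. With generic values, fixed-priority ties, and bidders who can each guarantee an item, they prove that GBAs that prune fast enough cannot converge to a pure equilibrium with positive revenue. Their three-bidder simulations approach zero revenue, and they propose this mechanism as an explanation for low carbon prices.

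Applying that explanation to a market with many participants raises two difficulties.

1. **Non-convergence does not identify an outcome.** The dynamics could cycle or approach a mixed equilibrium. Even if revenue vanishes, an asymptotic statement does not say when.
2. **Market size alone does not remove collusion.** Zero-price equilibria survive in arbitrarily large markets. The usual large-market theorems avoid them by assuming random participation or supply [10, 21], whereas learners generate their own randomness and can stop doing so.

We therefore ask:

*Which price do gap-based learners reach in a uniform-price auction with many bidders, and how long do they stay there?*

### 1.1. Contributions

Except where noted, the results assume a thick market (Definition 1), bounded priors, and sufficiently large $N$. Demand per bidder and the price grid are fixed. No symmetry among the valuations is needed.

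**Contribution 1: Competition comes first.** Any mixture of gap-based learners with common constants reaches the competitive price after a time independent of $N$. It keeps that price for exponentially long (Theorem 1). Mean-based or no-regret learning alone does not give this guarantee (Proposition 1).

**Contribution 2: Collapse under fixed priority.** Suppose that every bidder can guarantee an item and that no value lies just above the competitive price. Then constant-step Hedge converges to zero revenue on the time scale $e^{\Theta(N)}$ (Theorem 2). For step size $t^{-\alpha}$, we compute the price path within an exponential window by counting losing bids (Theorem 3). Under a stronger condition on values and $\alpha\ge 1/2$, average revenue also vanishes in the long run (Proposition 2).

**Contribution 3: A lottery prevents the collapse.** If tie-breaking gives every sufficiently valuable unit a small chance of winning, the price converges to the competitive price (Theorem 4). For the standard algorithms, a lottery used with probability $1/N$ suffices, provided that the rationed items cover one bidder's maximum demand (Corollary 1). When winning chances are bounded below, a constant number of Hedge bidders leads an arbitrarily large population of mean-based learners to this outcome (Theorem 5).

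### 1.2. Related work

We discuss three themes. Table 1 compares the closest predictions.

| Approach | Main requirement | Prediction for the UPA |
|---|---|---|
| Equilibrium and core analysis [4, 23] | Static solution concept | Very low prices are sustainable |
| Large markets [10, 21] | Exogenous uncertainty | Equilibria are nearly efficient |
| GBAs [12] | Fixed priority, generic values, no spectators, fast pruning | No positive-revenue pure equilibrium is a limit |
| This work | Thick market, bounded priors | Competition lasts exponentially long, and its permanence depends on tie-breaking |

*Table 1. Predictions for uniform-price auctions.*

**1.2.1. Learning in auctions.** Mean-based algorithms were introduced in [5], and their dynamics in single-item auctions are studied in [8, 16]. Efficient UPA bidding algorithms appear in [4], and simulations with low revenue appear in [11, 12]. Nisan and Zerah [20] prove non-collusion results for learners that avoid dominated strategies. Eliminating strictly dominated bids cannot give our selection result, because the collusive profile is an equilibrium. Heymann [13] shows that tie-breaking affects whether fictitious play converges in first-price auctions. We know of no earlier result that determines the price reached by Hedge in a UPA with many multi-unit bidders.

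**1.2.2. Large markets and rationing.** The idea that independent noise makes each bidder unlikely to move the price comes from the large-market literature [3, 7, 10, 21]. Our task is to show that learning produces this noise and sustains it. Kremer and Nyborg [17] show that discrete bids and the allocation rule strongly affect equilibrium underpricing; see also [15, 18]. Theorem 4 is a dynamic counterpart that applies even when zero-revenue equilibria remain.

**1.2.3. Slow equilibrium selection.** Once the allocation settles, our bidders face a weakest-link coordination problem of the kind studied in [22]. Long waiting times in large populations are a theme of Ellison [9], and exponential lower bounds for regularized learning in potential games are proved in [1]. Our lower bound holds throughout a class of auctions, and Theorems 2 and 3 give matching upper bounds for Hedge.

## 2. Preliminaries

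**Notation.** Let $[k]=\{1,\dots,k\}$ and $y^+=\max\{y,0\}$. A *constant* may depend on the parameters $K,V,\kappa,\sigma,B,\beta,\rho,\alpha$ below. It never depends on $N$, $M$, $\Lambda$, the round, or the particular valuations. The letter $C$ denotes a positive constant that may change between lines. "Large $N$" means that $N$ exceeds a constant.

**Static game setting.** There are $M$ identical items and $N$ bidders. Bidder $n$ demands at most $K$ items, with marginal values $V\ge v_1^n\ge\dots\ge v_K^n>0$, where $V$ is an integer. We call a pair $(n,m)$ a *unit*. The action set $\mathcal A^n$ consists of the nonincreasing integer vectors $b$ with $0\le b_m<v_m^n$. It has at most $A\doteq V^K$ elements. Its largest element is the vector of *caps* $\bar b_m^n=\lceil v_m^n\rceil-1$.

Bids are ordered by amount, and ties are broken by a ranking of the units. The ranking is drawn from a fixed distribution, independently of the bids. Under *fixed priority*, the rule of [12], it is lexicographic in $(n,m)$. Under a *lottery*, either the bidders or the units are ranked uniformly at random.

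The top $M$ bids win, and the price $\pi$ is the highest losing bid. A bidder with $x^n$ winning bids earns $\sum_{m\le x^n}(v_m^n-\pi)\in[0,KV]$. We write $u^n$ for the expected payoff.

The *competitive price* $\pi^*$ is the price when everyone bids their caps. No feasible profile has a higher price, so $M\pi^*$ is the maximum revenue. Let $r_m^n$ be the probability that $x^n\ge m$ at the all-caps profile.

**DEFINITION 1 (THICK MARKET).** Let $\kappa,\sigma\in(0,1]$ and $\nu\ge0$. A market with $\pi^*\ge1$ is *$(\kappa,\sigma,\nu)$-thick* if:

1. the set $\mathcal D=\{(n,m):v_m^n\ge\pi^*+\sigma\}$ has at least $M+\kappa N$ elements;
2. at most $\nu N$ units have values in $(\pi^*,\pi^*+\sigma)$.

With integer values, we may take $\sigma=1$ and $\nu=0$. Thickness then says only that excess demand at $\pi^*$ is at least $\kappa N$.

Randomly drawn markets are typically thick. Draw the valuation vectors independently from one distribution, and let $d(y)$ be the expected number of a bidder's values above $y$. Suppose that $M/N\to s$ with $d(P+1)<s<d(P)$ for an integer $P\ge1$. By the law of large numbers, with probability tending to one, $\pi^*=P$ and the market is thick. Here $\kappa$ depends only on $d(P)-s$, and any fixed $\nu>0$ is obtained by taking $\sigma$ small.

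**Example 1.** Let $K=2$ and $M=N$, with $N$ even, and fix an integer $P\ge1$. The first $N/2$ bidders have values $(P+1,1)$, and the others have values $(P+2,P+1)$. Then $\pi^*=P$, and the market is $(1/2,1,0)$-thick. Under fixed priority, every bidder wins one item at the all-caps profile.

**Repeated game setting.** We use the expected-feedback model of [12]. In round $t\ge1$, bidders draw independently from mixed strategies $p_t^n$, and the resulting price is $\pi_t$. Cumulative utilities and gaps are
$$U_t^n(b)=U_0^n(b)+\sum_{1\le\tau<t}u^n(b,p_\tau^{-n}),\qquad \Delta_t^n(b)=\max_{b'}U_t^n(b')-U_t^n(b).$$
We call $U_0^n$ the *prior*.

### 2.1. Uniformly Gap-Based Algorithms

The conditions in [12] are asymptotic for a fixed game. Since we let $N$ grow, we require constants that are shared by all bidders and hold from the first round.

**DEFINITION 2 (UNIFORMLY GAP-BASED DYNAMICS).** Fix $B\ge0$, $\rho\in(0,1]$, a positive nonincreasing function $\beta$ tending to zero, and a time unit $\Lambda\ge1$. The dynamics are *uniformly gap-based* if all priors lie in $[0,B\Lambda]$ and, for every $n,t,b$,
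$$\Delta_t^n(b)\ge t\,\beta(t/\Lambda)\ \Longrightarrow\ p_t^n(b)\le\beta(t/\Lambda),\tag{Pruning}$$
$$\Delta_t^n(b)\le(B+1)\Lambda\ \Longrightarrow\ p_t^n(b)\ge\rho.\tag{Exploration}$$
Pruning is *polynomial* if $\beta(s)\le Cs^{-a}$ for some $a>0$.

The first condition is the mean-based property of [5]. The definition covers the following rules, and bidders may choose differently from a finite menu of rules with a common time unit.

- **Hedge with tolerance $\lambda_t$** plays $p_t^n(b)\propto\exp(U_t^n(b)/\lambda_t)$. We consider the constant schedule $\lambda_t=\Lambda$, which includes the usual tuning $\Lambda=\sqrt T$ for horizon $T$. We also consider $\lambda_t=t^\alpha$, with $\alpha\in(0,1)$ and $\Lambda=1$. Since $e^{-\Delta/\lambda_t}/A\le p_t^n(b)\le e^{-\Delta/\lambda_t}$, both schedules have polynomial pruning and $\rho=e^{-(B+1)}/A$.
- **Polynomial weights, Tsallis FTRL, and log-barrier FTRL**, as parameterized in [12], have probabilities of order $\gamma(\Delta/t^\alpha)$ for a positive, polynomially decaying $\gamma$. They satisfy the definition with $\Lambda=1$ and polynomial pruning.

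All Hedge priors below lie in $[0,B\Lambda]$.

## 3. Any Tie-Breaking: Exponentially Long Competition

Our first result holds for every distribution over rankings.

**THEOREM 1 (Exponentially long competition).** *Consider uniformly gap-based dynamics in a $(\kappa,\sigma,\nu)$-thick market with $\nu\le\rho\kappa/4$. Let $c=\rho^2\kappa^2/(16K^2)$. There is a constant $s_0$ such that, for large $N$,*
$$\Pr(\pi_t\ne\pi^*)\le e^{-2cN}\qquad\text{whenever}\qquad s_0\Lambda\le t\le\Lambda e^{cN}.$$

*Proof overview.* Bidding the caps is optimal unless a bidder can move the price. While such rounds are rare, the caps have a small gap and remain explored. Exploration makes aggregate demand either noisy or far above supply, so such rounds stay rare. Pruning then removes low bids on units that could have won, which puts almost $M$ bids at or above $\pi^*$. Exploration on the remaining units adds order $N$ more. Moving the price now requires an exponentially unlikely event, so the gap of the caps stays small for exponentially long. Appendix A gives the proof.

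Exploration cannot be dropped. Let $m_n$ be bidder $n$'s allocation at the all-caps profile under fixed priority. Following [12], call the market *non-spectating* if every $m_n\ge1$. Let $b^{0,n}$ bid the caps on the first $m_n$ units and zero on the rest.

**PROPOSITION 1 (Weaker dynamics can collude immediately).** *In a non-spectating market with $\pi^*\ge\max\{1,K-1\}$, the profile $(b^{0,n})_n$ is a zero-revenue equilibrium under every tie-breaking rule. Some mean-based dynamics with zero priors, and some no-regret dynamics, play it in every round.*

*Proof.* Exactly $M$ bids are positive, so the price is zero. To win more than $m_n$ items, bidder $n$ must displace a bid of at least $\pi^*$. It then gains at most $1$ on each of at most $K-1$ extra items and pays at least $\pi^*$ more on its original items. Winning fewer items does not help either.

Follow-the-leader with ties resolved toward $b^{0,n}$ therefore stays at this profile. Projected gradient ascent started there also stays, because a best-response vertex is a fixed point of its update. $\square$

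## 4. Fixed Priority: Collapse on an Exponential Time Scale

Under fixed priority, a marginal losing bid eventually has almost no chance of winning. Its remaining effect is an occasional increase in its owner's payment. We show that this effect accumulates until it removes all revenue.

**THEOREM 2 (Convergence to zero revenue).** *Consider a non-spectating $(\kappa,\sigma,0)$-thick market under fixed priority. Suppose that every bidder runs Hedge with constant tolerance $\Lambda\ge1$. For large $N$,*
$$\Pr(\pi_t>0)\le e^{-t/(12\Lambda)}\qquad\text{for all }t\ge\Lambda e^{CN}.$$
*In every round $t\ge N^3\Lambda$, the allocation equals $(m_n)_n$ with probability at least $1-e^{-N^2}$.*

Together, Theorems 1 and 2 place the collapse at time $\Lambda e^{\Theta(N)}$.

*Proof overview.* During the competitive phase, winners learn to outrank every feasible losing bid. The allocation then stays fixed, and the price is the largest losing bid. A bidder benefits from leaving a price level only when all others have left it, an event of probability at least $e^{-CN}$.

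The main difficulty arises as a level empties. A winner may then profit by giving up an item to lower the price. We bound the total gain from such concessions by $CN\Lambda$, far below the loss they accumulated during the competitive phase. Appendix B.2 gives the proof.

### 4.1. The Price Staircase

With growing tolerance, the early rounds are forgotten and the waiting times become explicit. Let $\Omega_n(\ell)$ count the feasible losing-bid vectors $(b_{m_n+1},\dots,b_K)$ with all entries at most $\ell$. This count is $1$ if $m_n=K$. Define the *barrier* at level $\ell\in[\pi^*]$ by
$$I_\ell=\sum_{n=1}^N\log\frac{\Omega_n(\ell)}{\Omega_n(\ell-1)}.$$
In the markets of Theorem 2, the barriers are all of order $N$ and satisfy $I_1\ge\dots\ge I_{\pi^*}$ (Appendix B.3).

**THEOREM 3 (Price staircase).** *In the markets of Theorem 2, suppose that every bidder runs Hedge with tolerance $t^\alpha$, where $\alpha\in(0,1)$. There is a constant $c'>0$ such that the following holds for large $N$. For every $\ell\in[\pi^*]$ and every round in the window*
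$$t\ge s_0,\qquad t^{\alpha(1-\alpha)}\le N^{-5}e^{I_{\pi^*}},\tag{1}$$
*we have*
$$t^{1-\alpha}\le N^{-2}e^{I_\ell}\ \Longrightarrow\ \Pr(\pi_t<\ell)\le e^{-c'N},$$
$$t^{1-\alpha}\ge N^{2}e^{I_\ell}\ \Longrightarrow\ \Pr(\pi_t\ge\ell)\le e^{-c'N}.$$

Thus the price leaves level $\ell$ at time $e^{I_\ell/(1-\alpha)}$, up to polynomial factors, whenever $\alpha I_\ell\le I_{\pi^*}-8\log N$. This always covers the first drop. It covers the whole descent to zero when $\alpha$ is below a positive constant.

In Example 1, $I_\ell=(N/2)\log(1+1/\ell)$. The barrier grows with the number of bidders and shrinks with the number of ticks in the price.

Beyond the window, winners may forget why they bid high, and our proof no longer controls concessions. If values are high enough that concessions never pay, a separate argument covers all times. It includes the schedule $t^{1/2}$ simulated in [12] and applies to Example 1.

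**PROPOSITION 2 (Collapse without concessions).** *Consider a non-spectating market of any size under fixed priority, with $v_{m_n}^n\ge m_n\pi^*+\sigma$ for every $n$. If every bidder runs Hedge with tolerance $t^\alpha$ and $\alpha\in[1/2,1)$, then*
$$\sum_{\tau<t}\Pr(\pi_\tau>0)\le e^{CN}t^\alpha\qquad\text{for all }t.$$

Appendices B.3 and B.4 prove these results.

## 5. Lottery Rationing: Permanent Competition

The force behind the collapse is exponentially weak, so a small reward for bidding $\pi^*$ can outweigh it.

**THEOREM 4 (Convergence to the competitive price).** *Under the hypotheses of Theorem 1, there is a constant $C_0$ with the following property. If $N$ is large and*
$$\min_{(n,m)\in\mathcal D}r_m^n\ge C_0\big(\beta(e^{cN})+e^{-cN}\big),\tag{2}$$
*then $\Pr(\pi_t\ne\pi^*)\le e^{-2cN}$ for all $t\ge s_0\Lambda$. Moreover, $\Pr(\pi_t\ne\pi^*)\to0$ as $t\to\infty$.*

*Proof overview.* Theorem 1 holds the price at $\pi^*$ long enough for bidders to detect winning chances of the size in (2). Pruning then keeps the bids on all units of $\mathcal D$ at or above $\pi^*$, and this state sustains itself. See Appendix C.1.

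**COROLLARY 1 (Tie-breaking determines revenue).** *Assume the hypotheses of Theorem 1, polynomial pruning, and that at most $M-K$ caps exceed $\pi^*$. If a lottery is used with probability at least $1/N$ in each round, then for large $N$ expected revenue converges to $M\pi^*$. If the market is also non-spectating with $\nu=0$, constant-tolerance Hedge has limiting revenue $M\pi^*$ under this rule and $0$ under fixed priority.*

*Proof.* A lottery ranks all of bidder $n$'s units first with probability at least $(NK)^{-K}$. In that event, each of its caps of at least $\pi^*$ wins. Hence $r_m^n\ge N^{-1}(NK)^{-K}$ on $\mathcal D$, while the right side of (2) is exponentially small. Apply Theorems 4 and 2. $\square$

In Example 1, Proposition 2 gives the same contrast in average revenue for tolerance $t^{1/2}$. By Proposition 1, the zero-revenue equilibrium still exists there under the lottery, but the learners do not reach it.

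### 5.1. A Few Explorers Suffice

When winning chances are bounded below, most bidders need not explore, and some need not learn at all.

**THEOREM 5 (Few explorers).** *There are constants $L$ and $s_0$ such that the following holds for large $N$ and $\pi^*\ge1$. Suppose that:*

1. *a set of bidders satisfying (Pruning), with priors in $[0,B\Lambda]$, owns at least $M+\kappa N$ units with $v_m^n\ge\pi^*+\sigma$ and $r_m^n\ge\kappa$;*
2. *at least $L$ bidders with $v_1^n>\pi^*$ run Hedge with tolerance at least $\Lambda$.*

*Then, whatever sequences of feasible mixed strategies the other bidders use, $\Pr(\pi_t\ne\pi^*)\le e^{-\kappa^2N/(8K^2)}$ for all $t\ge s_0\Lambda$, and this probability tends to zero.*

Appendix C.2 gives the proof. In particular, the remaining bidders cannot teach the learners to collude.

## 6. Extensions and Additional Considerations

**Realized full-information feedback.** Suppose that bidders score each action against the opponents' realized bids, still averaging over tie-breaking. The competitive price then holds along the entire sample path (Appendix C.3).

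**PROPOSITION 3 (Realized feedback).** *Let $\Lambda=1$, and assume the hypotheses of Theorem 1 for the realized gaps. There is a constant $s_0$ such that, for large $N$, with probability at least $1-C/\sqrt N$, we have $\pi_t=\pi^*$ in every round $s_0\le t\le e^{cN}$. If (2) holds and pruning is polynomial, the same is true for every $t\ge s_0$.*

**Comparison with pay-as-bid.** At most $M$ caps exceed $\pi^*$, so a bid of $\pi^*+1$ always wins. Under pay-as-bid pricing, any higher bid is strictly dominated and is eventually pruned. Long-run revenue is therefore at most $M(\pi^*+1)$. Under Theorem 4, switching to pay-as-bid can gain at most one tick per item.

**Limitations.** The thresholds on $N$ are not optimized and may be very large. Our thick-market theorems do not cover the three-bidder simulations of [12], grids that refine with $N$, unbounded priors, or bandit feedback. The collapse results concern Hedge with a common tolerance. For tolerance $t^\alpha$ and general values, the behavior beyond window (1) remains open.

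## 7. Conclusion

In the thick markets studied here, the revenue collapse suggested by [12] does occur for constant-step Hedge under fixed priority. It takes exponentially long, however, and exploration is what supports the competitive price in the meantime. The collapse also depends on marginal losers having essentially no chance to win. A seller can prevent it by rationing tied bids through a lottery, with no knowledge of the values and no change to the payment rule.

## References

[1] Anagnostides I, Panageas I, Patris N, Sandholm T (2026) (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248.

[2] Ausubel LM, Cramton P, Pycia M, Rostek M, Weretka M (2014) Demand reduction and inefficiency in multi-unit auctions. *Review of Economic Studies* 81(4).

[3] Azevedo EM, Budish E (2019) Strategy-proofness in the large. *Review of Economic Studies* 86(1).

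[4] Brânzei S, Derakhshan M, Golrezaei N, Han Y (2023) Learning and collusion in multi-unit auctions. arXiv:2305.17402.

[5] Braverman M, Mao J, Schneider J, Weinberg SM (2018) Selling to a no-regret buyer. *ACM Conference on Economics and Computation*.

[6] Cesa-Bianchi N, Lugosi G (2006) *Prediction, Learning, and Games* (Cambridge University Press).

[7] Cole R, Tao Y (2016) Large market games with near optimal efficiency. *ACM Conference on Economics and Computation*.

[8] Deng X, Hu X, Lin T, Zheng W (2022) Nash convergence of mean-based learning algorithms in first price auctions. *ACM Web Conference*.

[9] Ellison G (1993) Learning, local interaction, and coordination. *Econometrica* 61(5).

[10] Feldman M, Immorlica N, Lucier B, Roughgarden T, Syrgkanis V (2016) The price of anarchy in large games. *ACM Symposium on Theory of Computing*.

[11] Galgana R, Golrezaei N (2025) Learning in repeated multiunit pay-as-bid auctions. *Manufacturing & Service Operations Management* 27(1).

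[12] Galgana R, Golrezaei N, Teng Y (2026) Gap-based learning in multi-unit markets. Manuscript.

[13] Heymann B (2026) On the role of tie-breaking rules in the convergence of fictitious play for symmetric first-price auctions. arXiv:2609.18848.

[14] Hoggar SG (1974) Chromatic polynomials and logarithmic concavity. *Journal of Combinatorial Theory, Series B* 16(3).

[15] Holmberg P (2014) Pro-competitive rationing in multi-unit auctions. IFN Working Paper 1037.

[16] Kolumbus Y, Nisan N (2022) Auctions between regret-minimizing agents. *ACM Web Conference*.

[17] Kremer I, Nyborg KG (2004) Underpricing and market power in uniform price auctions. *Review of Financial Studies* 17(3):849–877.

[18] McAdams D (2002) Modifying the uniform-price auction to eliminate "collusive-seeming equilibria." Working paper.

[19] Mertikopoulos P, Zhou Z (2019) Learning in games with continuous action sets and unknown payoff functions. *Mathematical Programming* 173.

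[20] Nisan N, Zerah E (2026) Domination-avoiding learning agents cannot collude. arXiv:2606.01275.

[21] Swinkels JM (2001) Efficiency of large private value auctions. *Econometrica* 69(1).

[22] Van Huyck JB, Battalio RC, Beil RO (1990) Tacit coordination games, strategic uncertainty, and coordination failure. *American Economic Review* 80(1).

[23] Wilson R (1979) Auctions of shares. *Quarterly Journal of Economics* 93(4).

# Appendix. Proofs and Additional Details

## A. Competitive-Phase Proofs

This appendix proves three lemmas on approximate price taking and then Theorem 1.

### A.1. Approximate price taking

Let $S_t(\ell)$ count the bids of at least $\ell$ in round $t$, so that $\pi_t\ge\ell$ exactly when $S_t(\ell)>M$. Call a profile *pivotal* if $|S_t(\ell)-M|\le K$ for some $\ell\in[\pi^*]$. At a non-pivotal profile, no unilateral deviation changes the price. Define
$$\psi_t=\Pr(\text{pivotal}),\qquad q_t=\Pr(S_t(\pi^*)\le M+K),$$
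and let $\Psi_t=\sum_{\tau<t}\psi_\tau$ and $Q_t=\sum_{\tau<t}q_\tau$. Then $\psi_t\le q_t$. The probability of a price below $\pi^*$ is at most $q_t$, even after a unilateral deviation.

Fix the ranking and the opponents' bids. If $b\le b'$ coordinatewise, their outcomes $(x,\pi)$ and $(x',\pi')$ satisfy $x\le x'$ and $\pi\le\pi'\le\pi^*$. The payoff gain from $b$ to $b'$ is
$$\sum_{m=x+1}^{x'}(v_m^n-\pi')-x(\pi'-\pi).\tag{3}$$
Every summand is positive, and it is at least $\sigma$ when $(n,m)\in\mathcal D$. The subtracted term is at most $KV$.

Let $d_n$ be the number of bidder $n$'s units in $\mathcal D$. Against $p_t^{-n}$, let $\bar x$ and $x$ be its allocations under $\bar b^n$ and $b$. Define the *shortfall* of $b$ by
$$g_t^n(b)=\mathbb E\big[\min\{\bar x,d_n\}-\min\{x,d_n\}\big]\in[0,K],\qquad G_t^n(b)=\sum_{\tau<t}g_\tau^n(b).$$

**LEMMA 1 (Shortfall bounds).** *In every round:*

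(a) $u^n(\bar b^n,p_t^{-n})-u^n(b,p_t^{-n})\ge\sigma g_t^n(b)-KV\psi_t$.

(b) $\sum_n\sum_b p_t^n(b)g_t^n(b)\ge\kappa N(q_t-\psi_t)$.

(c) *If $m\le d_n$ and $b_m<\pi^*$, then* $g_t^n(b)\ge r_m^n-q_t$.

*Proof.* Draw a full profile from $p_t$, and view $b$ and $\bar b^n$ as deviations from it. Part (a) follows from (3), since the two prices agree unless the profile is pivotal.

For (b), the event $S_t(\pi^*)<M-K$ has probability at least $q_t-\psi_t$. On this event, any bidder who switches to its caps faces a price below $\pi^*$ and wins at least $d_n$ items. The shortfalls of the submitted bids therefore sum to at least $|\mathcal D|-M\ge\kappa N$. Shortfalls are nonnegative elsewhere, and independence gives (b).

For (c), we have $g_t^n(b)\ge\Pr(\bar x\ge m)-\Pr(x\ge m)$. The first probability is at least $r_m^n$, since opponents bid at most their caps. The second event requires a price below $\pi^*$. $\square$

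Summing over rounds gives
$$\Delta_t^n(\bar b^n)\le B\Lambda+KV\Psi_t,\qquad \Delta_t^n(b)\ge\sigma G_t^n(b)-KV\Psi_t-B\Lambda.\tag{4}$$
If $(n,m)\in\mathcal D$ and $b_m<\pi^*$, it also gives
$$\Delta_t^n(b)\ge\sigma r_m^nt-(KV+1)Q_t-(B+1)\Lambda.\tag{5}$$

We use the following consequence of the Berry–Esseen theorem. A sum of independent $[0,K]$-valued variables with total variance $s^2>0$ lies in any given interval of length $2K$ with probability at most $CK/s$.

**LEMMA 2 (Exploration makes pivots rare).** *If $p_t^n(\bar b^n)\ge\rho$ for all $n$, then $\psi_t\le C/\sqrt N$.*

*Proof.* Fix $\ell\le\pi^*$. Let $Y_n$ count bidder $n$'s units whose cap is at least $\ell$ but whose bid is below $\ell$. The event $|S_t(\ell)-M|\le K$ confines $\sum_nY_n$ to an interval of length $2K$ whose left endpoint is at least $\kappa N-K$. Put $w=\sum_n\Pr(Y_n>0)$.

If $w\le\kappa N/(2K)$, then $\mathbb E\sum_nY_n\le\kappa N/2$, and Chebyshev's inequality bounds the probability by $C/N$. Otherwise,
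$$\sum_n\operatorname{Var}Y_n\ge\sum_n\Pr(Y_n=0)\Pr(Y_n>0)\ge\frac{\rho\kappa N}{2K},$$
and Berry–Esseen gives $C/\sqrt N$. Sum over the at most $V$ levels. $\square$

**LEMMA 3 (Rare pivots force a high price).** *For each constant $\theta>0$ there is a constant $\delta>0$ with the following property. For every sufficiently large constant $s_0$ and $T=\lceil s_0\Lambda\rceil$, (Pruning) and $\Psi_T\le\delta T$ imply $Q_T\le\theta T$.*

*Proof.* Given $\delta$, take $s_0$ with $\beta(\delta s_0)\le\delta$ and $\delta s_0\ge B+1$. Fix $n$ and $b$, and split $\sum_{\tau<T}p_\tau^n(b)g_\tau^n(b)$ into three parts.

1. Rounds $\tau<\delta T$ contribute at most $K\delta T$.
2. In later rounds with $\sigma G_\tau^n(b)\ge(KV+2)\delta T$, inequality (4) gives $\Delta_\tau^n(b)\ge\delta T\ge\tau\beta(\tau/\Lambda)$. Hence $p_\tau^n(b)\le\delta$, and these rounds contribute at most $K\delta T$.
3. In the remaining rounds, $G_\tau^n(b)$ is below the threshold. Their shortfalls total at most $(KV+2)\delta T/\sigma+K$.

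The sum is thus at most $C\delta T$, with $C$ independent of $\delta$ and $s_0$. Lemma 1(b) gives $\kappa N(Q_T-\Psi_T)\le NAC\delta T$. Choose $\delta$ so that $(1+AC/\kappa)\delta\le\theta$. $\square$

### A.2. Proof of Theorem 1

Set
$$r_0=\frac{\rho\kappa}{8K},\qquad\theta=\frac{\sigma r_0}{4(KV+1)}.$$
Take $\delta$ and $s_0$ from Lemma 3. Enlarge $s_0$ so that $\beta(s_0)\le\min\{\sigma r_0/2,\,r_0/A\}$ and $(B+1)/s_0\le\sigma r_0/4$. Let $T_0=\lceil s_0\Lambda\rceil$.

*Step 1: the initial rounds.* While $KV\Psi_t\le\Lambda$, inequality (4) and (Exploration) give $p_t^n(\bar b^n)\ge\rho$. Lemma 2 then gives $\psi_t\le C/\sqrt N$. Since $T_0\le(s_0+1)\Lambda$, induction shows that, for large $N$,
$$\Psi_{T_0}\le CT_0/\sqrt N\le\min\{\Lambda/(2KV),\,\delta T_0\}.$$
By Lemma 3, $Q_{T_0}\le\theta T_0$.

*Step 2: likely winners bid high.* Let $T_0\le t\le\Lambda e^{cN}$, and assume inductively that $q_\tau\le e^{-2cN}$ for $T_0\le\tau<t$. For large $N$, this gives $Q_t\le\theta t$ and $KV\Psi_t\le\Lambda$. In particular, every bidder still plays its caps with probability at least $\rho$.

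Let $\mathcal L=\{(n,m)\in\mathcal D:r_m^n\ge r_0\}$. If $(n,m)\in\mathcal L$ and $b_m<\pi^*$, then (5) gives $\Delta_t^n(b)\ge\sigma r_0t/2$, so $p_t^n(b)\le r_0/A$. The bid on each unit of $\mathcal L$ is therefore at least $\pi^*$ with probability at least $1-r_0$.

*Step 3: exploration supplies excess demand.* The probabilities $r_m^n$ sum to $M$ and vanish when $v_m^n\le\pi^*$. Hence $|\mathcal L|\ge M-r_0KN-\nu N$, and
$$\mathbb ES_t(\pi^*)\ge(1-r_0)|\mathcal L|+\rho(|\mathcal D|-|\mathcal L|)\ge M+(\rho\kappa-2r_0K-\nu)N\ge M+\frac{\rho\kappa N}{2}.$$
Once $K\le\rho\kappa N/4$, Hoeffding's inequality gives
$$q_t\le\exp\left(-\frac{2(\rho\kappa N/4)^2}{NK^2}\right)=e^{-2cN}.$$
This closes the induction. $\square$

For later use, the proof shows that every $t\le\Lambda e^{cN}$ satisfies
$$KV\Psi_t\le\Lambda,\qquad Q_t\le C\Lambda,\qquad p_t^n(\bar b^n)\ge\rho.\tag{6}$$

## B. Fixed-Priority Proofs

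Sections B.1–B.3 assume a non-spectating $(\kappa,\sigma,0)$-thick market, Hedge dynamics, and large $N$. We first reduce the auction to a game among losing bids and then analyze each schedule.

We use one elementary bound. If $a_\tau\in[0,K]$ and $\lambda\ge1$, comparison with $\int_0^\infty e^{-y/\lambda}dy$ gives
$$\sum_\tau a_\tau\exp\Big(-\frac1\lambda\sum_{s<\tau}a_s\Big)\le e^K\lambda.\tag{7}$$

### B.1. Reduction to losing bids

Call the first $m_n$ entries of a bid its *head* and the rest its *tail*. Let $z^n=b_{m_n+1}^n$, with $z^n=0$ if the tail is empty. All head units lie in $\mathcal D$, and all tail caps are at most $\pi^*$. Let $\mathcal N$ be the set of bidders whose first tail cap equals $\pi^*$. Thickness gives $|\mathcal N|\ge\kappa N/K$. Put $n^*=\min\mathcal N$.

A bid of bidder $n$ is *secure* if $b_{m_n}\ge\pi^*$ when $n\le n^*$, and $b_{m_n}>\pi^*$ when $n>n^*$. Equivalently, its head outranks a bid of $\pi^*$ on the first tail unit of $n^*$, and hence outranks every feasible tail bid. The caps are secure, and any secure head can be combined with any feasible tail. Since there are exactly $M$ head bids, we have three facts.

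- **(S1)** A secure bidder wins at least $m_n$ items.
- **(S2)** If everyone is secure, the allocation is $(m_n)_n$ and the price is $\max_nz^n$.
- **(S3)** If $z^{n^*}=\pi^*$ and someone is insecure, the allocation differs from $(m_n)_n$.

Let $b^\uparrow$ be $b$ with its head raised to the caps. Define
$$\Gamma_t^n(b)=U_t^n(b^\uparrow)-U_t^n(b),\qquad\varepsilon_t=\sum_np_t^n(\text{insecure}),$$
$$X_t=\sum_{\tau<t}\mathbb E\sum_n(m_n-x_\tau^n)^+=\sum_{\tau<t}\mathbb E\sum_n(x_\tau^n-m_n)^+.$$
Hedge satisfies $p_t^n(b)\le e^{-\Gamma_t^n(b)/\lambda_t}$. Call round $t$ *settled* if $\Gamma_t^n(b)\ge2N^2\lambda_t$ for every $n$ and every insecure $b$. In a settled round, $\varepsilon_t\le e^{-N^2}$. Let $t_1$ be the first round with $t\ge N^3\lambda_t$.

**LEMMA 4 (Winners become secure).** *For $t\le\Lambda e^{cN}$, we have $X_t\le CN\lambda_t$. If also $t\ge t_1$, every insecure bid has $\Gamma_t^n(b)\ge\sigma\rho t/2$, so round $t$ is settled.*

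*Proof.* Let $h_t^n(b)=\mathbb E(m_n-x^n)^+$ when $b$ is played against $p_t^{-n}$. By (3) and (S1),
$$\Gamma_{t+1}^n(b)-\Gamma_t^n(b)\ge\sigma h_t^n(b)-KV\psi_t.\tag{8}$$
For $\tau\le t\le\Lambda e^{cN}$, inequality (6) therefore gives
$$p_\tau^n(b)\le e^{B+1}\exp\Big(-\frac{\sigma}{\lambda_t}\sum_{s<\tau}h_s^n(b)\Big).$$
Since $X_t=\sum_n\sum_b\sum_{\tau<t}p_\tau^n(b)h_\tau^n(b)$, inequality (7) proves the first claim.

Let $\iota_t\le\varepsilon_t$ be the probability that some bidder other than $n^*$ is insecure. By (S3), (6), and independence, $\rho\sum_{\tau<t}\iota_\tau\le X_t$.

In any round, every insecure bid satisfies
$$h_t^n(b)\ge p_t^{n^*}(z^{n^*}=\pi^*)-\iota_t-q_t.\tag{9}$$
For $n=n^*$, insecurity means $b_{m_n}<\pi^*$, so $h_t^n(b)\ge1-q_t$. For $n\ne n^*$, suppose that $z^{n^*}=\pi^*$ and all bidders outside $\{n,n^*\}$ are secure. Then $n^*$ is secure too, and (S1) and (S3) force $x^n<m_n$. This proves (9).

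Summing (8) and (9) and using (6) gives $\Gamma_t^n(b)\ge\sigma\rho t-CN\lambda_t$. The second claim follows because $t\ge N^3\lambda_t$. $\square$

Let $\hat p_t^n$ be $p_t^n$ conditioned on being secure. Define
$$F_t^n(\ell)=\hat p_t^n(z^n<\ell),\qquad\mu_t(\ell)=\sum_n\big(1-F_t^n(\ell)\big),$$
$$Z_t(\ell)=\prod_nF_t^n(\ell),\qquad Z_t^{-n}(\ell)=\prod_{j\ne n}F_t^j(\ell).$$
Thus $Z_t(\ell)$ is the probability of a price below $\ell$ when everyone is secure.

**LEMMA 5 (Payoffs and concessions).** *There is a constant $\mu_0$ for which the following hold.*

(a) *For some $w_t^n$ independent of $b$, every secure $b$ with first tail entry $z$ satisfies*
$$\Big|u^n(b,p_t^{-n})-w_t^n+m_n\sum_{\ell=1}^{z}Z_t^{-n}(\ell)\Big|\le KV\varepsilon_t.$$

(b) *Every $b$ satisfies*
$$\Gamma_{t+1}^n(b)-\Gamma_t^n(b)\ge-K\sum_{\ell=1}^{\pi^*}\mu_t(\ell)\mathbf 1\{\mu_t(\ell)<\mu_0\}-2KV\varepsilon_t.$$

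(c) *In a settled round, $\Pr(\pi_t\ge\ell)\le A\mu_t(\ell)$ for $\ell\ge1$, and $\Gamma_{t+1}^n(b)-\Gamma_t^n(b)\ge-KVA\mu_t(1)$.*

*Proof.* Replacing $p_t^{-n}$ by $\hat p_t^{-n}$ changes any expected payoff by at most $KV\varepsilon_t$. Part (a) follows from (S2) and the identity $\max\{z,y\}=y+\sum_{\ell=1}^z\mathbf 1\{y<\ell\}$.

For (b), fix secure opponents, and let $R(\ell)$ count those with $z^j\ge\ell$. Let $(x,\pi)$ and $(m_n,\pi')$ be the outcomes of $b$ and $b^\uparrow$.

Suppose that $\pi<\ell\le\pi'$. Raising the head changed the number of bids of at least $\ell$, so $b_{m_n}<\ell$. Bidder $n$'s tail is then below $\ell$, and $\pi'\ge\ell$ requires $R(\ell)\ge1$. The opponents' heads supply $M-m_n$ bids of at least $\ell$, so $\pi<\ell$ requires $R(\ell)\le K$.

Conversely, $b_{m_n}<\ell$ and $R(\ell)\ge1$ imply $x<m_n$. Otherwise exactly the heads would win, although a tail bid exceeds one of them. By (3), the gain from $b$ to $b^\uparrow$ is therefore at least
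$$\sum_{b_{m_n}<\ell\le\pi^*}\Big(\frac\sigma V\mathbf 1\{R(\ell)\ge1\}-K\mathbf 1\{1\le R(\ell)\le K\}\Big).$$
Under $\hat p_t^{-n}$, the count $R(\ell)$ is a sum of independent indicators with mean between $\mu_t(\ell)-1$ and $\mu_t(\ell)$. By Chebyshev's inequality, we can choose $\mu_0$ so that $\mu_t(\ell)\ge\mu_0$ implies $\Pr(R(\ell)\le K)\le\sigma/(2KV)$. The corresponding summand then has nonnegative expectation. Every other summand has expectation at least $-K\mu_t(\ell)$. This proves (b).

For (c), an insecure bid in a settled round is no more likely than $b^\uparrow$, which has the same tail. Hence $p_t^n(z^n\ge\ell)\le A(1-F_t^n(\ell))$. A price of at least $\ell$ requires a tail bid of at least $\ell$, which gives the first bound. Against arbitrary opponents, $\pi<\ell\le\pi'$ still implies $b_{m_n}<\ell$, so some opponent must have a positive tail bid. The second bound follows from (3). $\square$

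### B.2. Proof of Theorem 2

*Step 1: the distribution at time $t_1$.* Let $\Lambda\xi_n$ be the largest difference between the scores $U_{t_1}^n$ of two secure bids. By (4) and (6), no score exceeds that of the caps by more than $(B+1)\Lambda$.

By (3) and (S1), the caps gain at most $V\,\mathbb E(\bar x-m_n)$ over a secure bid in round $\tau$. Since the caps are played with probability at least $\rho$, this gain is at most $(V/\rho)\,\mathbb E(x_\tau^n-m_n)^+$. Lemma 4 gives
$$\sum_n\xi_n\le(2B+1)N+\frac{VX_{t_1}}{\rho\Lambda}\le CN.$$
Every secure bid has $\hat p_{t_1}^n$-probability at least $e^{-\xi_n}/A$. Hence $Z_{t_1}(1)\ge e^{-C_1N}$ for a constant $C_1$. By Markov's inequality, there is also a set $\mathcal N'\subseteq\mathcal N$ with $|\mathcal N'|\ge|\mathcal N|/2$ whose members give every secure bid probability at least a constant $a>0$.

We now show by induction that all rounds from $t_1$ on are settled. Assume that rounds $t_1,\dots,t-1$ are settled. Steps 2 and 3 concern those rounds.

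*Step 2: high tails lose probability.* If $Z_\tau(1)\ge e^{-C_1N}$, then $2KV\varepsilon_\tau\le Z_\tau^{-n}(\ell)/2$ for all $n$ and $\ell$. By Lemma 5(a) and $m_n\ge1$, each secure bid with $z<\ell$ earns at least $Z_\tau^{-n}(\ell)/2$ more than each secure bid with $z\ge\ell$. The Hedge update and $e^y\ge1+y$ give
$$1-F_{\tau+1}^n(\ell)\le\frac{1-F_\tau^n(\ell)}{1+Z_\tau(\ell)/(2\Lambda)}.\tag{10}$$
In particular, every $F_\tau^n(\ell)$ is nondecreasing in $\tau$, so the bound on $Z_\tau(1)$ persists.

Inequality (10) implies $\mu_{\tau+1}(\ell)\le\mu_\tau(\ell)\big(1-Z_\tau(\ell)/(3\Lambda)\big)$. Telescoping yields
$$\sum_\tau\mu_\tau(\ell)Z_\tau(\ell)\le3N\Lambda.\tag{11}$$
Let $T_1=\lceil\Lambda e^{(C_1+1)N}\rceil$. The same recursion gives $A\mu_\tau(1)\le1/2$, and hence $Z_\tau(1)\ge1/2$, for $\tau\ge T_1$. Applying it again gives
$$A\mu_\tau(1)\le e^{-\tau/(12\Lambda)}\qquad(\tau\ge2T_1).\tag{12}$$

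*Step 3: a sparsely used level is often empty.* We claim that $\mu_\tau(\ell)<\mu_0$ implies $Z_\tau(\ell)\ge e^{-2\mu_0}$. Put $Y=\Lambda^{-1}\sum_{t_1\le s<\tau}Z_s(\ell)$.

Suppose that $Y<1$, and let $n\in\mathcal N'$. Since $F_s^n(\ell)\ge a$, we have $\Lambda^{-1}\sum_sZ_s^{-n}(\ell)\le1/a$. The ratio $\hat p_s^n(z^n=\ell)/F_s^n(\ell)$ starts at $a$ or more. By Lemma 5(a), round $s$ multiplies it by at least $\exp(-(KV+1)Z_s^{-n}(\ell)/\Lambda)$. Thus
$$\mu_\tau(\ell)\ge|\mathcal N'|\,a^2e^{-(KV+1)/a}\ge\mu_0.$$

So $\mu_\tau(\ell)<\mu_0$ forces $Y\ge1$. Then (10) gives $1-F_\tau^n(\ell)\le2/3$ for every $n$. The claim follows from $1-y\ge e^{-2y}$ on $[0,2/3]$.

*Step 4: concessions never catch up.* Lemma 4 settles the rounds through $t_*=\lfloor\Lambda e^{cN}\rfloor$ and gives $\Gamma_{t_*}^n(b)\ge\sigma\rho t_*/2$ for insecure $b$.

Between $t_*$ and $2T_1$, apply Lemma 5(b), Step 3, and (11). From $2T_1$ on, apply Lemma 5(c) and (12). The total decrease of $\Gamma^n(b)$ is at most
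$$3KVe^{2\mu_0}N\Lambda+4KVT_1e^{-N^2}+12KV\Lambda\le CN\Lambda.$$
Hence $\Gamma_t^n(b)\ge\sigma\rho t_*/2-CN\Lambda\ge2N^2\Lambda$, which closes the induction.

The price bound follows from Lemma 5(c) and (12). The allocation statement follows from (S2). $\square$

### B.3. Proof of Theorem 3

*Step 1: the barriers.* For a fixed bidder, let $\Omega^{(j)}(\ell)$ count the feasible vectors $(b_j,\dots,b_K)$ with entries at most $\ell$. Then $\Omega^{(K+1)}\equiv1$ and
$$\Omega^{(j)}(\ell)=\sum_{i=0}^{\ell}\mathbf 1\{i\le\bar b_j\}\,\Omega^{(j+1)}(i).$$
Convolution preserves log-concavity of nonnegative sequences without internal zeros [14]. By induction, each $\Omega_n$ is log-concave, so $I_\ell$ is nonincreasing in $\ell$. Counting also gives $|\mathcal N|\log(1+1/A)\le I_\ell\le N\log A$.

The window (1) therefore has length at most $e^{CN}$. Every round in it satisfies
$$t^\alpha\le2t_*/N^3,\qquad\text{where now }t_*=\big\lfloor(N^{-2}e^{I_{\pi^*}})^{1/(1-\alpha)}\big\rfloor.\tag{13}$$
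Steps 2–4 show by induction that every round $t\ge t_1$ in the window is settled. Assume this for rounds $t_1,\dots,t-1$.

*Step 2: the initial phase is forgotten.* Define
$$W_\tau^n(\ell)=\sum_{t_1\le s<\tau}Z_s^{-n}(\ell),\qquad J=B+KVt_1+1,\qquad t_2=\lceil(NJ)^{1/\alpha}\rceil.$$
The time $t_2$ is polynomial in $N$. By (6), $W_{t_2}^n(\ell)\le t_2(1-\rho)^{|\mathcal N|-1}\le1/2$.

The prior, the rounds before $t_1$, and the errors in Lemma 5(a) together change a score by at most $J$. For $t_2\le\tau\le t$, we therefore have
$$\hat p_\tau^n(b)\propto\exp\Big(-\frac{m_n}{\tau^\alpha}\sum_{\ell=1}^{z}W_\tau^n(\ell)+e_\tau^n(b)\Big),\qquad|e_\tau^n(b)|\le\frac1N.\tag{14}$$
Without the error terms, these weights are nonincreasing in $z$. Also, $W_\tau^n(\ell)$ is nondecreasing in $\ell$. Writing $\omega_n(\ell)=\Omega_n(\ell-1)/\Omega_n(\ell)\ge1/A$, we obtain
$$e^{-2/N}\omega_n(\ell)\le\frac{F_\tau^n(\ell)}{F_\tau^n(\ell+1)}\le\omega_n(\ell)\exp\Big(\frac2N+\frac{KVW_\tau^n(\ell)}{\tau^\alpha}\Big),\tag{15}$$
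$$F_\tau^n(\ell)\ge\frac1{2A},\qquad1-F_\tau^n(\ell)\le2Ae^{-W_\tau^n(\ell)/\tau^\alpha}.\tag{16}$$

*Step 3: a level survives until its barrier time.* For $t_2\le\tau\le t$ with $\tau^{1-\alpha}\le N^{-2}e^{I_\ell}$, we claim that every $n$ satisfies
$$W_\tau^n(\ell)\le\tau^\alpha/N,\qquad Z_\tau^{-n}(\ell)\le Ae^{2+KV}e^{-I_\ell}.\tag{17}$$
The first bound implies the second by (15), because $\prod_n\omega_n(\ell)=e^{-I_\ell}$. If the second holds in all earlier rounds from $t_2$ on, then
$$W_\tau^n(\ell)\le\tfrac12+C\tau e^{-I_\ell}\le\tfrac12+C\tau^\alpha/N^2\le\tau^\alpha/N,$$
where we used $\tau^\alpha\ge N$. This proves (17) by induction.

*Step 4: the allocation stays settled.* Lemma 4 covers $t\le t_2$. For $t_2\le\tau<\min\{t,t_*\}$, apply (14) and (17) with $\ell=\pi^*$. Every secure bid has $p_\tau^n$-probability at least $1/(3A)$.

By Hoeffding's inequality, with exponentially high probability all bidders are secure and more than $K$ members of $\mathcal N$ bid $z^n=\pi^*$. Hence $q_\tau$ is exponentially small. By (8) and (9), every insecure bid has
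$$\Gamma_{\tau+1}^n(b)-\Gamma_\tau^n(b)\ge\sigma/(4A)\ge\sigma\rho/2.$$
The bound $\Gamma_\tau^n(b)\ge\sigma\rho\tau/2$ therefore persists through $\min\{t,t_*\}$. This settles round $t$ if $t\le t_*$.

Suppose that $t>t_*$. The first part of (16) gives $Z_\tau(\ell)\ge e^{-2A\mu_\tau(\ell)}$. The second part and (7) give
$$\sum_{t_*\le\tau<t}\mu_\tau(\ell)Z_\tau(\ell)\le2A\sum_n\sum_{t_*\le\tau<t}Z_\tau^{-n}(\ell)e^{-W_\tau^n(\ell)/t^\alpha}\le CNt^\alpha.$$
Lemma 5(b) and (13) now yield $\Gamma_t^n(b)\ge\sigma\rho t_*/2-CNt^\alpha\ge2N^2t^\alpha$. This closes the induction.

For $t\ge t_2$, we have $\Pr(\pi_t<\ell)\le Z_t(\ell)+\varepsilon_t$, so (17) proves the first implication of the theorem. Theorem 1 covers $s_0\le t<t_2$.

*Step 5: a level disappears after its barrier time.* Define $\tau_{\pi^*+1}=t_2$ and
$$\tau_\ell=4^{\pi^*-\ell}(Ne^{I_\ell})^{1/(1-\alpha)}.$$
By Step 1, $\tau_\ell\ge4\tau_{\ell+1}$. We show by downward induction that $Z_t(\ell)\ge1/2$ for all $t\ge\tau_\ell$ in the window. This is trivial for $\ell=\pi^*+1$.

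If it holds for $\ell+1$, then (15) gives $Z_\tau(\ell)\ge e^{-2-I_\ell}/2$ for $\tau\ge\tau_{\ell+1}$. For $t\ge\tau_\ell$, it follows that
$$W_t^n(\ell)/t^\alpha\ge t^{1-\alpha}e^{-I_\ell}/(4e^2)\ge N/30.$$
By (16), $\mu_t(\ell)\le2NAe^{-N/30}$, so $Z_t(\ell)\ge1/2$.

Finally, $t^{1-\alpha}\ge N^2e^{I_\ell}$ implies $t\ge\tau_\ell$ once $N\ge4^V$. Lemma 5(c) gives the second implication. $\square$

### B.4. Proof of Proposition 2

We sum the bidders' regrets against one equilibrium, as in variational-stability arguments [19]. We keep the notation for heads, tails, $b^\uparrow$, and $X_t$. Heads at their caps outrank every feasible tail bid, whether or not the market is thick.

*Step 1: raising the head always helps.* If $b$ wins $x\ge m_n$ items, raising its head changes nothing. If $x<m_n$, then $b^\uparrow$ wins exactly $m_n$ items. By (3), its gain is at least
$$(m_n-x)(v_{m_n}^n-\pi^*)-(m_n-1)\pi^*\ge\sigma(m_n-x).$$
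Thus (8) holds without its pivot term. The first part of the proof of Lemma 4 gives $X_t\le CNt^\alpha$ for every $t$.

*Step 2: removing the tail.* Passing from $b^\uparrow$ to $b^{0,n}$ weakly lowers the price and forfeits surplus of at most $V(x-m_n)^+$. If $z^n\ge1$ and every opponent $j$ plays $b^{0,j}$, the price falls by at least one. Let $P_\tau=\prod_jp_\tau^j(b^{0,j})$. Then
$$\sum_n\sum_{\tau<t}\big[u^n(b^{0,n},p_\tau^{-n})-u^n(p_\tau)\big]\ge\sum_{\tau<t}P_\tau\sum_np_\tau^n(z^n\ge1)-VX_t.$$

*Step 3: the regret bound.* With bounded payoffs and nondecreasing tolerance, Hedge has regret $O(\lambda_t\log A+\sum_{\tau\le t}1/\lambda_\tau)$ [6, Section 2.3]. The prior counts as one extra round. For $\alpha\ge1/2$, this regret is at most $Ct^\alpha$. Combining it with Step 2 gives
$$\sum_n\Delta_t^n(b^{0,n})+\sum_{\tau<t}P_\tau\sum_np_\tau^n(z^n\ge1)\le CNt^\alpha.$$
Both terms are nonnegative. The bound on the first gives $P_t\ge e^{-CN}$ for every $t$. The bound on the second then gives $\sum_{\tau<t}\sum_np_\tau^n(z^n\ge1)\le e^{CN}t^\alpha$. A positive price requires a positive tail bid, which completes the proof. $\square$

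## C. Lottery and Feedback Proofs

This appendix extends the induction of Appendix A.2 and uses its notation.

### C.1. Proof of Theorem 4

The proof of Theorem 1 gives $q_t\le e^{-2cN}$ for $T_0\le t\le\Lambda e^{cN}$. Let $t>\Lambda e^{cN}$, and assume this bound for all earlier rounds from $T_0$ on. Then
$$Q_t\le T_0+te^{-2cN}\le Cte^{-cN},\qquad\Lambda\le te^{-cN}.$$
If $(n,m)\in\mathcal D$ and $b_m<\pi^*$, then (5) and (2), with $C_0$ large enough, give
$$\Delta_t^n(b)\ge t\big(\sigma r_m^n-Ce^{-cN}\big)\ge t\beta(e^{cN})\ge t\beta(t/\Lambda).$$
The bid on each unit of $\mathcal D$ is therefore below $\pi^*$ with probability at most $A\beta(t/\Lambda)\le r_0$. Hence $\mathbb ES_t(\pi^*)\ge M+\rho\kappa N/2$, and Hoeffding's inequality again gives $q_t\le e^{-2cN}$.

A price below $\pi^*$ requires such low bids on at least $\kappa N$ units of $\mathcal D$. By Markov's inequality,
$$\Pr(\pi_t\ne\pi^*)\le\frac{KA}{\kappa}\,\beta(t/\Lambda)\longrightarrow0.\qquad\square$$

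### C.2. Proof of Theorem 5

Redefine $\mathcal D$ as the set of units in condition 1. It contains an initial segment of each bidder's units, and $d_n=0$ for bidders outside the given set. Lemma 1 remains valid, and inequality (5) holds for this $\mathcal D$. Lemma 3 also remains valid, since bidders with $d_n=0$ have no shortfall.

Choose $r_0,\theta,\delta,s_0$ as in Appendix A.2 with $\rho=1$. These constants do not depend on $L$.

Before round $T_0$, every gap of a Hedge bidder is at most $B\Lambda+KVT_0\le C\Lambda$. Each such bidder therefore plays both its caps and the zero vector with probability at least a constant $a>0$. For every $\ell\in[\pi^*]$, the variance of $S_t(\ell)$ is at least $a^2L$. Berry–Esseen gives $\psi_t\le\delta$ once $L$ is a sufficiently large constant. By Lemma 3, $Q_{T_0}\le\theta T_0$.

Since $r_0\le\kappa$, we have $\mathcal L=\mathcal D$. Whenever $t\ge T_0$ and $Q_t\le\theta t$, inequality (5) shows that the bid on each unit of $\mathcal D$ is below $\pi^*$ with probability at most $A\beta(t/\Lambda)\le r_0$. Thus $\mathbb ES_t(\pi^*)\ge M+\kappa N/2$, and
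$$q_t\le e^{-\kappa^2N/(8K^2)}\le\theta.$$
The induction continues forever. Markov's inequality gives convergence as in Appendix C.1. $\square$

### C.3. Proof of Proposition 3

Replace $\psi_t$ and $q_t$ by the indicators of their events, and evaluate $g_t^n(b)$ against the realized opposing bids. Lemma 1 then holds pathwise, with $\sum_ng_t^n(b_t^n)$ on the left of part (b). Inequalities (4) and (5) also hold pathwise. Conditional on the past, bids remain independent.

*Initial rounds.* As long as no pivotal profile has occurred, Lemma 2 applies to the next round. Hence $\Psi_{T_0}=0$ except with probability $CT_0/\sqrt N$.

In the proof of Lemma 3, the first and third classes of rounds are bounded pathwise. Membership in the second class is determined by the past. In each round, a bidder plays an action in that class with conditional probability at most $A\delta$. By Hoeffding's inequality, at most $2A\delta N$ bidders do so, except with probability $e^{-2\delta^2N}$. After decreasing $\delta$ by a constant factor, we again obtain $Q_{T_0}\le\theta T_0$.

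*Later rounds.* Suppose that $q_\tau=0$ for all $T_0\le\tau<t$. Steps 2 and 3 of Appendix A.2 bound the conditional probability of $q_t=1$ by $e^{-2cN}$. A union bound over $t\le e^{cN}$ proves the first claim.

For $t>e^{cN}$, the argument of Appendix C.1 shows that each bidder bids below $\pi^*$ on some unit of $\mathcal D$ with probability at most $A\beta(t)$. The event $q_t=1$ requires at least $\kappa N/(2K)$ bidders to do so. Its conditional probability is at most
$$2^N\big(A\beta(t)\big)^{\kappa N/(2K)}.$$
With polynomial pruning and large $N$, this is at most $t^{-2}$. Summing over $t>e^{cN}$ proves the second claim. $\square$
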